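\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}
\newenvironment{example}{\par\medskip\noindent\textit{Example}\par\noindent}{\par\medskip}

\newcommand{\A}{\mathfrak A}
\newcommand{\B}{\mathfrak B}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Tns}{\mathcal T^n_{\mathrm{supp}}}
\newcommand{\fv}[1]{\langle #1\rangle}
\newcommand{\mn}{{\downarrow}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\fm}[1]{\mathit{#1}}
\newcommand{\tp}[1]{\mathbf{#1}}
\newcommand{\Link}{\mathsf{Link}}
\newcommand{\Few}{\mathit{Few}}
\newcommand{\parent}{\mathit{parent}}
\newcommand{\rl}[3]{\frac{#1}{#2}\;\textsc{#3}}

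\title{A Larger Decidable Logic for Molecular Biology,\\ and Its Exact Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Husson and Krivine gave deduction rules for a logic of protein interactions with a change minimisation operator, and showed that deducible formulas have both $\exists^*\forall^*$ and $\forall^*\exists^*$ equivalents. We extend this theorem to a strictly larger language, with negation, two kinds of unguarded existential quantifier and nested minimisation. Proteins are trees of bounded size, and are assumed to be created whole. The language expresses exactly the properties that have both prenex forms, and these forms can be computed in doubly exponential time. For a suitable fixed signature, that bound is optimal and satisfiability is \textsc{2NExpTime}-complete, already under the original rules. With unrestricted existential quantifiers, minimised formulas remain first-order, but satisfiability over arbitrary signatures is undecidable.
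\end{abstract}

\section{Introduction}

A reported biological mechanism rarely identifies the individual molecules involved. It says that \emph{some} Raf-1 protein binds \emph{some} Src protein, or that \emph{no} activation occurs without phosphorylation. A modeller collects such observations, assumes that nothing else happens, and asks whether a new observation alters the resulting model.

Husson and Krivine \cite{HK} designed a logic for this activity. Its formulas describe transitions between two mixtures of proteins, and a second-order operator $\mn$ selects the models of a formula whose changes are minimal. Their main theorem \cite[Theorem 5.1]{HK} states that, modulo the theory of transitions, every formula produced by their deduction rules is equivalent to an $\exists^*\forall^*$ formula and to a $\forall^*\exists^*$ formula. Satisfiability and validity are therefore decidable.

Those rules require every existential witness to be attached to another variable by a guard, so a formula cannot choose its own reactants. Unguarded existential quantifiers are left as future work in \cite{HK}. There is also no rule for negation, and no bound is given on the cost of reasoning. We improve the theorem in three respects:\\
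-- It holds for a strictly larger language of \emph{queries}, which has negation and unguarded existential quantifiers, subject to side conditions. Without these conditions, decidability is lost.\\
-- It acquires a converse: every property with both prenex forms is expressed by a query.\\
-- It becomes quantitative. The translation is doubly exponential however deeply $\mn$ is nested, and satisfiability is in \textsc{2NExpTime}. Over one fixed signature, both bounds are attained by formulas of \cite{HK} with a single $\mn$.

Throughout, we assume that a protein is either entirely present before a transition or entirely new. Section~\ref{s:min} shows that the original theorem needs such a convention too.

\paragraph{Overview}
The proof in \cite{HK} confines the necessary changes to a ball around the free variables. An unguarded witness can lie anywhere, so we replace the ball by a \emph{core}, a small set of proteins that depends on the model. Cores bound the number of changes in a minimal model, which makes $\mn$ first-order. Quantifier alternation is handled by a separate invariant. Each nested $\mn$ then multiplies the size of the translation instead of exponentiating it. For the lower bound, we use minimality to demand a different molecular complex for each of doubly exponentially many ways of undoing changes.

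\begin{example}
A starred predicate refers to the state after the transition, and $\Delta\Link(x,y)$ says that a link between $x$ and $y$ appears or disappears. Consider three observations:
\begin{align*}
\fm{Bind}&:=\exists x y.\ \Delta\Link(x,y)\wedge\sy{Raf}(x)\wedge\sy{Src}(y)\wedge\forall v.\,(\neg\Link(x,v)\wedge\neg\Link(y,v))\\
\fm{Act}&:=\exists x.\ \sy{Raf}(x)\wedge\neg\sy{Active}(x)\wedge\sy{Active}^\star(x)\\
\fm{Req}&:=\forall x.\ (\sy{Raf}(x)\wedge\neg\sy{Active}(x)\wedge\sy{Active}^\star(x))\rightarrow\sy{Phos}^\star(f(x))
\end{align*}
Two free proteins bind, some Raf-1 is activated, and every newly activated Raf-1 has its residue $f(x)$ phosphorylated. The last observation leaves the model unchanged exactly when
\[
\mn(\fm{Bind}\wedge\fm{Act})\leftrightarrow\mn(\fm{Bind}\wedge\fm{Act}\wedge\fm{Req})
\]
is valid. This formula is a query. In contrast, even $\mn\fm{Bind}$ has no equivalent among the formulas deducible in \cite{HK}.
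\end{example}

\paragraph{Structure of the paper}
Sections~\ref{s:prelim} and~\ref{s:flb} fix the notation and the class of structures. Section~\ref{s:min} recalls minimisation and defines cores. Section~\ref{s:rules} gives the new rules and states the results, which are proved in Section~\ref{s:proof}. Section~\ref{s:related} discusses earlier work.

\section{Preliminaries}\label{s:prelim}

We use first-order logic with equality and without constants; $\rightarrow$ and $\leftrightarrow$ are abbreviations. Structures are nonempty and may be infinite. Their elements are called nodes. We write $\fv\phi$ for the set of free variables of $\phi$ and $|\phi|$ for its number of symbols, a variable counting as one. Bound variables are renamed whenever necessary.

A formula is \emph{universal} if it is built from quantifier-free formulas with $\wedge,\vee,\forall$. \emph{Existential} formulas are defined dually. An \emph{EA formula} is built from universal formulas with $\wedge,\vee,\exists$. Moving its quantifiers to the front gives an $\exists^*\forall^*$ formula of linear size. So $\phi$ has both an $\exists^*\forall^*$ and a $\forall^*\exists^*$ equivalent iff $\phi$ and $\neg\phi$ have EA equivalents.

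\section{Transitions on forests of linked bounded trees}\label{s:flb}

We recall the setting of \cite{HK}. The finite signature $\Sigma$ has \emph{dynamic} symbols: a unary presence predicate $\sy P$, a binary predicate $\Link$, and unary labels. They describe the precondition. Each dynamic symbol $\sy A$ has a copy $\sy A^\star$ for the postcondition. The \emph{static} symbols are unary child functions, a unary function $\parent$, and unary predicates called names. A formula without starred symbols is \emph{pre}, and $\phi^\star$ is obtained from a pre formula $\phi$ by starring its dynamic symbols.

The universal theory $\Tns$ says that:\\
-- the child functions and $\parent$ describe a forest of height at most $n$, where a function fixes each node at which the relevant child or parent is missing;\\
-- $\Link$ and $\Link^\star$ are symmetric and functional;\\
-- every node satisfies $\sy P$ or $\sy P^\star$.

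Call a tree \emph{fresh} if none of its nodes occurs in a precondition relation, $\sy P$ included. We let $\T$ be $\Tns$ together with the convention that proteins are created whole:
\begin{equation}\label{e:fresh}
\text{every tree with a node outside $\sy P$ is fresh.}
\end{equation}
This is a universal condition, since $x$ and $y$ share a tree iff $\parent^n(x)=\parent^n(y)$. A \emph{transition} is a model of $\T$. Equivalence, satisfiability and validity are understood modulo $\T$.

We fix $\Sigma$ and $n$. Constants hidden in $O(\cdot)$ depend on them, but all algorithms are uniform in them. Let $s$ bound the number of nodes in a tree. A \emph{region} is a nonempty union of trees. The substructures of a transition are its restrictions to regions, and they are transitions. By keeping only the trees of the witnesses and of the free variables, we obtain the usual small model property.

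\begin{lemma}\label{l:small}
A satisfiable $\exists^p\forall^*$ formula with $q$ free variables has a model with at most $\max(1,p+q)$ trees.
\end{lemma}

\section{Change minimisation}\label{s:min}

For a dynamic symbol $\sy A$, put $\Delta\sy A(\tp x):=\sy A(\tp x)\leftrightarrow\neg\sy A^\star(\tp x)$. A \emph{change} of $\A$ is a pair $(\sy A,\tp a)$ with $\A\models\Delta\sy A(\tp a)$. It \emph{involves} the nodes of $\tp a$ and their trees.

For transitions, $\B\trianglelefteq\A$ means that the domain of $\B$ is a region of $\A$, the static symbols of $\B$ are those of $\A$ restricted to it, the precondition relations are equal, and every change of $\B$ is a change of $\A$. Such a $\B$ is determined by its changes: they determine the starred relations, and the domain is $\sy P\cup\sy P^\star$. We write $\vartriangleleft$ for the strict order.

\begin{definition}
$\A,\nu\models\mn\phi$ if $\A,\nu\models\phi$ and no transition $\B\vartriangleleft\A$ containing $\nu(\fv\phi)$ satisfies $\B,\nu\models\phi$. We set $\fv{\mn\phi}:=\fv\phi$.
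\end{definition}

Condition \eqref{e:fresh} is inherited by smaller models of $\Tns$. So, on transitions, $\mn\phi$ is the formula written $\mn(\phi\wedge\Tns)$ in \cite{HK}.

We write $\Few_k$ for ``there are at most $k$ changes''. In the size of a formula, $k$ is counted in binary. Spelled out, $\Few_k$ is a universal sentence of size $2^{O(k+1)}$: for each list of $k+1$ dynamic symbols, it denies that there are $k+1$ distinct changes with those symbols.

\begin{example}
If \eqref{e:fresh} is simply omitted, the theorem of \cite{HK} fails. Let
\[
\theta(x):=\neg\sy P(x)\vee\sy A(x)\vee\forall y.\,(\Link(y,x)\rightarrow y\neq y).
\]
The minimisation of $\forall x.\,(\theta\wedge\theta^\star)$ is deducible there, by the rule \textsc{Invariant}. Take $2r$ one-node trees, paired by the same perfect matching in $\Link$ and $\Link^\star$, with $\sy P^\star$ and $\sy A^\star$ true everywhere and all other unary predicates empty. This model is minimal: the links keep every node in the domain, which forces $\sy P^\star$ and then $\sy A^\star$. After any one node is deleted, the change of $\sy A$ at its partner is unnecessary. For $2r>p$, no $\exists^p\forall^*$ sentence behaves in this way.
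\end{example}

\paragraph{Cores}
The next operation clears all changes away from a region $S$. It is a variant of the ``subs'' of \cite{HK}, which clear one tree at a time.

\begin{definition}
$\A[S]$ is obtained from $\A$ by deleting the fresh trees outside $S$ and redefining the postcondition as follows:\\
-- on tuples inside $S$, it is the postcondition of $\A$;\\
-- on tuples disjoint from $S$, it is the precondition of $\A$;\\
-- on pairs with exactly one node in $S$, the link relation is $\Link\cap\Link^\star$.
\end{definition}

\begin{lemma}\label{l:clear}
Let $S$ be a region of a transition $\A$.
\begin{enumerate}
\item In $\A[S]$, a postcondition link at a node of $S$ belongs to $\Link^\star$ in $\A$. A postcondition link at a node outside $S$ belongs to $\Link$.
\item $\A[S]$ is a transition, it agrees with $\A$ on $S$, and $\A[S]\trianglelefteq\A$.
\item If $S$ has $c$ trees, then $\A[S]$ has at most $\kappa c$ changes, for a constant $\kappa$.
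\item If $S$ contains every tree involved in a change of $\A$, then $\A[S]=\A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is read off the definition. It shows that the new link relation, which is symmetric, is also functional. By \eqref{e:fresh}, the remaining nodes outside $S$ are in $\sy P$. No precondition fact is lost, and no new change is introduced. This gives item 2. Every change of $\A[S]$ involves a node of $S$, and by functionality a node is involved in boundedly many changes. This gives item 3. For item 4, every fresh tree is involved in a change of $\sy P$, so none is deleted. Moreover, the pre- and postcondition of $\A$ agree on all tuples not inside $S$.
\end{proof}

\begin{definition}
Let $\V\subseteq\fv\phi$. The formula $\phi$ has \emph{cores of size $c$ over $\V$} if, for every transition $\A$ and assignment $\mu$ of $\V$, there is a union $C$ of at most $c$ trees such that
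\[
\A,\nu\models\phi\quad\text{implies}\quad\A[S],\nu\models\phi
\]
for all regions $S\supseteq C\cup\mu(\V)$ and all extensions $\nu$ of $\mu$ to $\fv\phi$ with values in $\A[S]$. A universal formula with cores of size $0$ over $\V$ is \emph{stable over $\V$}.
\end{definition}

Stability of a universal formula $\theta$ is decidable in exponential time. Indeed, given a counterexample $(\A,S,\nu)$, keep one tree of $S$, the trees of $\nu$, and the trees of the witnesses for $\neg\theta$ in $\A[S]$. This is still a counterexample, and it has at most $|\theta|+1$ trees.

\section{Deduction rules}\label{s:rules}

Judgements have the form $\V;\W\Vdash\phi$, with $\V,\W\subseteq\fv\phi$. As in \cite{HK}, a variable of $\V$ may not be universally quantified without a guard. The new set $\W$ plays the same role for existential quantifiers. The symbol $\bullet$ stands for the set of all free variables of the conclusion.

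A \emph{guard} $\alpha(x,y)$ is an atom with predicate $=$, $\Link$ or $\Link^\star$ in which the two distinct variables $x$ and $y$ occur, possibly under function symbols. For a given value of $x$, all solutions $y$ lie in one tree, so there are at most $s$ of them. We write $\exists y{:}\alpha.\,\phi$ for $\exists y.\,(\alpha\wedge\phi)$ and $\forall y{:}\alpha.\,\phi$ for $\forall y.\,(\alpha\rightarrow\phi)$. Below, $Q\in\{\exists,\forall\}$, $\circ\in\{\wedge,\vee\}$, and $\tp y$ is a tuple of distinct variables.

\begin{gather*}
\rl{L\text{ an unstarred literal}}{\emptyset;\emptyset\Vdash L}{Static}
\qquad
\rl{L\text{ a starred literal}}{\bullet;\emptyset\Vdash L}{Dynamic}
\\[1.5ex]
\rl{\theta\text{ universal, stable over }\V}{\V;\bullet\Vdash\theta}{Stable}
\qquad
\rl{\V_1;\W_1\Vdash\phi_1\qquad\V_2;\W_2\Vdash\phi_2}{\V_1\cup\V_2;\W_1\cup\W_2\Vdash\phi_1\circ\phi_2}{Bool}
\\[1.5ex]
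\rl{\V;\W\Vdash\phi\qquad y\notin\V}{\V;\bullet\Vdash\forall y.\,\phi}{Forall}
\qquad
\rl{\V;\W\Vdash\phi\qquad y\notin\W}{\bullet;\W\Vdash\exists y.\,\phi}{Exists}
\\[1.5ex]
\rl{\V;\W\Vdash\phi\qquad\alpha(x,y)\text{ a guard}}{(\V\cup\{x\})\setminus\{y\};\,(\W\cup\{x\})\setminus\{y\}\Vdash Qy{:}\alpha.\,\phi}{Guard}
\\[1.5ex]
\rl{\V;\W\Vdash\phi}{\bullet;\bullet\Vdash\exists\tp y.\,(\Delta\sy A(\tp y)\wedge\phi)}{Change}
\qquad
\rl{\V;\W\Vdash\phi}{\bullet;\bullet\Vdash\mn\phi}{Circumscribe}
\\[1.5ex]
\rl{\begin{array}{c}\beta\text{ is }\Few_k\text{ or a deducible formula }\mn\phi\\ \psi\text{ is a Boolean combination of deducible formulas}\end{array}}{\bullet;\bullet\Vdash\beta\wedge\psi\qquad\text{and}\qquad\bullet;\bullet\Vdash\beta\rightarrow\psi}{Bounded}
\end{gather*}

\begin{definition}
A derivation is \emph{closed} if each use of \textsc{Change} lies in the derivation of a premise of \textsc{Circumscribe} or \textsc{Bounded}. A \emph{query} is a Boolean combination of formulas with closed derivations.
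\end{definition}

\begin{theorem}\label{t:main}
For fixed $\Sigma$ and $n$, the following hold modulo $\T$.
\begin{enumerate}
\item Every formula deducible in \cite{HK} is a query.
\item Every query $\phi$ has an $\exists^*\forall^*$ equivalent and a $\forall^*\exists^*$ equivalent, both computable in time $2^{2^{O(|\phi|)}}$.
\item Every formula that has both such equivalents is equivalent to a query.
\item Satisfiability of queries is in \textsc{2NExpTime}, and validity is in co-\textsc{2NExpTime}.
\end{enumerate}
For $n=1$ and a suitable $\Sigma$, these bounds are optimal:
\begin{enumerate}
\setcounter{enumi}{4}
\item Satisfiability is \textsc{2NExpTime}-complete and validity is co-\textsc{2NExpTime}-complete. There are queries of size $O(m)$ whose $\exists^*\forall^*$ equivalents all have at least $2^{2^m}$ existential quantifiers. The lower bounds on satisfiability and on size hold for formulas deducible in \cite{HK} with one occurrence of $\mn$.
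\end{enumerate}
\end{theorem}

\textsc{Exists} and \textsc{Change} supply the two kinds of unguarded witness. The first covers, in particular, every existential formula in negation normal form, since $\W$ stays empty. The second allows any deducible condition on the witness, provided that the witness takes part in a change. \textsc{Stable} subsumes the rule \textsc{Invariant} of \cite{HK}. \textsc{Bounded} lets any query be minimised under a bound on the number of changes. It also lets $\neg\mn\phi$, written $\mn\phi\rightarrow\bot$, occur inside another minimisation.

\begin{example}
$\fm{Act}$ is derived with \textsc{Exists} and $\fm{Bind}$ with \textsc{Change}. The sentence $\fm{Req}$ is stable, because an activation in $\A[S]$ takes place in $S$, where $\A[S]$ agrees with $\A$.

The extension is strict. By \cite[Theorem 6.1]{HK}, a formula deducible there remains true when one clears the changes of a tree that is not connected by links to the values of its variables. Take three present one-node trees, of which a Raf-1 and an Src become linked, and send all variables to the third. Then $\mn\fm{Bind}$ holds, but it fails once the link creation is cleared.
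\end{example}

Minimisation is also complete for the formulas of item 3, as long as changes are finite. No uniform bound on their number has to be assumed.

\begin{corollary}\label{c:finite}
Let $\phi$ be a first-order formula with $\exists^*\forall^*$ and $\forall^*\exists^*$ equivalents. Suppose that
\begin{enumerate}
\item[(a)] every model of $\phi$ is $\trianglelefteq$-above a model of $\phi$ with the same assignment and finitely many changes, or
\item[(b)] $\mn\phi$ is first-order expressible and each of its models has finitely many changes.
\end{enumerate}
Then $\mn\phi$ is equivalent to a formula with a closed derivation. In particular, it has both prenex forms.
\end{corollary}

The last result says what happens with arbitrary unguarded quantifiers.

\begin{theorem}\label{t:limits}
If the proviso of \textsc{Exists} is dropped, every deducible formula is still first-order expressible modulo $\T$. However, for $n=1$ and with $\Sigma$ part of the input, satisfiability of queries becomes undecidable as soon as one drops the proviso of \textsc{Exists}, or the proviso of \textsc{Forall}, or the requirement that derivations be closed.
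\end{theorem}

\section{Proof of Theorem \ref{t:main} and its companions}\label{s:proof}

Subsection~\ref{s:embed} embeds the original rules. Subsection~\ref{s:cores} bounds the changes of minimal models, and Subsection~\ref{s:elim} uses this bound to eliminate $\mn$. Subsection~\ref{s:pres} controls quantifier alternation and Subsection~\ref{s:lower} gives the lower bounds. The last two subsections assemble the results.

\subsection{The original rules}\label{s:embed}

The judgements of \cite{HK} have the form $\V;d\vdash\phi$, with $d$ an integer. If $d$ is ignored, the rules are \textsc{Static}, \textsc{Dynamic}, \textsc{Bool} (with equal contexts), \textsc{Guard} and \textsc{Circumscribe}, all without $\W$, and three further cases:\\
-- \textsc{Weak} enlarges $\V$ and $d$.\\
-- A \emph{vacuous guard} gives $\forall y.\,(\alpha(y)\rightarrow\phi)$ when $y$ is in the context of neither $\phi$ nor the atom $\alpha$. This forces $\alpha$ to be unstarred.\\
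-- \textsc{Invariant} gives $\emptyset;0\vdash\theta\wedge\theta^\star$ from $\{x\};0\vdash\theta^\star$, for $\theta$ pre.

Apart from the side premise that derives a guard atom, $d$ never decreases from premise to conclusion. It increases at every guarded $\exists$, and at every guarded $\forall$ that binds a variable of $\V$.

\begin{lemma}\label{l:embed}
If $\V;d\vdash\phi$, then $\V_0;\W\Vdash\phi$ has a closed derivation for some $\V_0\subseteq\V$ and some $\W$.
\end{lemma}
\begin{proof}
We use induction on the derivation, and never apply \textsc{Change}. \textsc{Weak} is absorbed by the inclusion. A vacuous guard is simulated by \textsc{Static}, \textsc{Bool} and \textsc{Forall}. The only case left is \textsc{Invariant}, where we show that $\theta\wedge\theta^\star$ is stable over $\emptyset$.

Consider the derivation of $\{x\};0\vdash\theta^\star$. Since $d=0$, it has no guarded $\exists$, and no quantifier binds a variable in the context of its body. Since $\theta^\star$ has no unstarred dynamic symbol, the derivation does not use \textsc{Circumscribe}, whose conclusion mentions $\Tns$. For the same reason, it uses \textsc{Invariant} only on formulas without dynamic symbols. So $\theta^\star$ is universal, and its starred literals come from \textsc{Dynamic} or from guards. Each of them either has the free variable $x$ as its only variable, or is a negated $\Link^\star$ atom containing that variable.

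Let $\A,\nu\models\theta\wedge\theta^\star$, with $\nu$ taking values in $\A[S]$. As $\theta$ is universal and pre, it holds in $\A[S]$. If $x$ is not free, then $\theta^\star=\theta$ and we are done. Otherwise apply Lemma~\ref{l:clear}(1) to each literal, under any extension of $\nu$ within $\A[S]$:\\
-- If $\nu(x)\in S$, each literal of $\theta^\star$ that is true in $\A$ is true in $\A[S]$.\\
-- If $\nu(x)\notin S$, then for each literal $L$ of $\theta$ that is true in $\A$, the literal $L^\star$ is true in $\A[S]$.\\
These implications pass through $\wedge$, $\vee$ and $\forall$. In both cases $\A[S],\nu\models\theta^\star$.
\end{proof}

\subsection{Cores of deducible formulas}\label{s:cores}

\begin{lemma}\label{l:few}
If $\phi$ has cores of size $c$, then $\mn\phi$ implies $\Few_k$ for $k=\kappa(c+|\fv\phi|+1)$.
\end{lemma}
\begin{proof}
Let $\A,\nu\models\mn\phi$. Let $S$ consist of a core, the trees of $\nu(\fv\phi)$, and one arbitrary tree. Then $\A[S],\nu\models\phi$, so $\A[S]=\A$ by minimality. Apply Lemma~\ref{l:clear}(3).
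\end{proof}

\begin{lemma}\label{l:cores}
If $\V;\W\Vdash\phi$, then $\phi$ has cores of size $2^{O(|\phi|)}$ over $\V$. This remains true without the proviso of \textsc{Exists}.
\end{lemma}
\begin{proof}
We use induction on the derivation. Fix $\A$ and an assignment $\mu$ of the first context of the conclusion.

\textsc{Static}, \textsc{Dynamic}, \textsc{Stable}: The empty core works. For \textsc{Dynamic}, all terms of the literal take their values in $S$.

\textsc{Bool}: Take the union of the two cores.

\textsc{Forall}: As $y\notin\V$, the core of the premise serves for every value of $y$ in $\A[S]$.

\textsc{Exists}, \textsc{Change}: Here $\mu$ assigns all free variables. If the conclusion is false in $\A$, take the empty core. Otherwise fix witnesses. Take their trees, together with a core of the premise for the extended assignment. A change between the witnesses survives in $\A[S]$, because they lie in $S$.

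\textsc{Guard}: Let $Y$ be the set of solutions of $\alpha(\mu(x),y)$ in $\A$. Take the tree containing $Y$, if $Y\neq\emptyset$, and a core of the premise for each value of $y$ in $Y$. As $S$ contains $\mu(x)$ and $Y$, these solutions persist in $\A[S]$. By Lemma~\ref{l:clear}(1), there are no new ones. The induction hypothesis applies to each of them, which settles both quantifiers. A bound $c$ becomes $sc+1$.

\textsc{Circumscribe}, \textsc{Bounded}: For \textsc{Circumscribe}, let $\beta$ be the conclusion itself. In every case $\beta$ implies some $\Few_k$, either by definition or by Lemma~\ref{l:few}. If $\A$ has at most $k$ changes, take all trees involved in them. Then $\A[S]=\A$. Otherwise take the trees involved in $k+1$ changes. Then $\beta$ is false in both $\A$ and $\A[S]$, so the conclusion has the same truth value in both. The core has at most $2k+2$ trees.

An occurrence of $\Few_k$ contributes $2k+2$, which is at most exponential in its length. Every other step lengthens the formula and turns the sum $c$ of the bounds it uses into $O(c+|\phi|)$. The bound $2^{O(|\phi|)}$ follows.
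\end{proof}

Thus, for a query $\phi$, we can compute an integer
\begin{equation}\label{e:K}
1\leq K\leq 2^{O(|\phi|)}
\end{equation}
such that every subformula of the form $\mn\psi$ or $\Few_k$ implies $\Few_K$. We write $\Cl_K$ for the class of transitions with at most $K$ changes. It is closed downwards under $\trianglelefteq$.

\subsection{Eliminating minimisation}\label{s:elim}

Let $\tp z$ list the free variables of a formula $\phi$, and let $\tp c$ be a tuple of $2K$ new variables. A \emph{pattern} $I$ is a set of atoms $\sy A(\tp d)$, with $\sy A$ an unstarred dynamic symbol and $\tp d$ taken from $\tp c$. It names the changes to be kept. There are $2^{O(K^2)}$ patterns. Put
\[
\sy A^I(\tp x):=\sy A(\tp x)\leftrightarrow\neg\bigvee_{\sy A(\tp d)\in I}\tp x=\tp d,
\qquad
D^I(x):=\sy P(x)\vee\sy P^I(x).
\]
For a first-order formula $\chi$, let $\chi^I$ be obtained by replacing each $\sy A^\star$ with $\sy A^I$ and relativising the quantifiers to $D^I$. This operation preserves EA formulas. Let $\fm{Below}_I(\tp c,\tp z)$ say that:\\
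-- $\Delta\sy A(\tp d)$ holds for each $\sy A(\tp d)\in I$;\\
-- $D^I$ is nonempty, is closed under the functions, and contains $\tp z$ and every node occurring in some $\sy A$ or $\sy A^I$;\\
-- $\Link^I$ is symmetric and functional.

When $\fm{Below}_I$ holds in $\A$, the domain $D^I$ and the postcondition $(\sy A^I)_{\sy A}$ define a transition $\A^I\trianglelefteq\A$ that contains $\tp z$. Its changes are those named by $I$, and $\chi^I$ expresses that $\A^I$ satisfies $\chi$. Conversely, suppose that $\B\trianglelefteq\A$ contains $\tp z$ and that its changes involve only nodes of $\tp c$. Then $\fm{Below}_I$ holds and $\B=\A^I$ for a pattern $I$ naming exactly those changes.

Let $\fm{Less}_I$ say that $\fm{Below}_I$ holds and that some change is not named by $I$. It is a conjunction of universal and existential formulas, so both it and its negation are EA. Let $\fm{Cover}(\tp c)$ be the universal formula saying that all nodes involved in changes are among $\tp c$.

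\begin{lemma}\label{l:elim}
Suppose that $\mn\phi$ implies $\Few_K$. Let $\phi^+(\tp z)$ and $\phi^-(\tp z)$ be first-order formulas equivalent on $\Cl_K$ to $\phi$ and $\neg\phi$. Then, on all transitions,
\begin{align*}
\mn\phi&\equiv\Few_K\wedge\phi^+\wedge\exists\tp c.\,\Big(\fm{Cover}\wedge\bigwedge_I\big(\neg\fm{Less}_I\vee(\phi^-)^I\big)\Big),\\
\neg\mn\phi&\equiv\neg\Few_K\vee\phi^-\vee\exists\tp c.\,\bigvee_I\big(\fm{Less}_I\wedge(\phi^+)^I\big).
\end{align*}
If $\phi^+$ and $\phi^-$ are EA, then so are the right-hand sides. Their size is at most $2^{O(K^2)}(|\phi|+|\phi^+|+|\phi^-|)$.
\end{lemma}
\begin{proof}
Outside $\Cl_K$, both sides of the first line are false and both sides of the second are true. Let $\A\in\Cl_K$. Some $\tp c$ satisfies $\fm{Cover}$. For any such $\tp c$, the structures $\A^I$ for which $\fm{Less}_I$ holds are exactly the transitions $\B\vartriangleleft\A$ containing $\tp z$. For any other $\tp c$, they are among these transitions. All of them lie in $\Cl_K$, where $\phi^+$ and $\phi^-$ are correct. So the two lines restate the definition of $\mn$. The shape and size are read off the formulas.
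\end{proof}

\subsection{Quantifier alternation}\label{s:pres}

Having both prenex forms is not preserved by universal quantification. We use a stronger invariant, in which the existential witnesses depend only on a given set of variables.

\begin{definition}
A \emph{presentation of $\phi$ over $\V$}, on a class of transitions, is a pair $(\sigma,\theta)$ of universal formulas with a tuple $\tp w$ of new variables such that $\fv\sigma\subseteq\V\cup\tp w$, $\fv\theta\subseteq\fv\phi\cup\tp w$, and the formulas
\[
\exists\tp w.\,\sigma\qquad\text{and}\qquad\sigma\rightarrow(\phi\leftrightarrow\theta)
\]
are valid on the class.
\end{definition}

\begin{lemma}\label{l:switch}
A presentation of $\phi$ or of $\neg\phi$ yields EA equivalents of both. EA equivalents of both yield presentations of both over $\fv\phi$. These conversions have linear size.
\end{lemma}
\begin{proof}
If $(\sigma,\theta)$ presents $\phi$, then $\phi\equiv\exists\tp w.\,(\sigma\wedge\theta)$ and $\neg\phi\equiv\exists\tp w.\,(\sigma\wedge\neg\theta)$. Conversely, let $\phi\equiv\exists\tp w_1.\,\theta_1$ and $\neg\phi\equiv\exists\tp w_2.\,\theta_2$, with $\theta_1,\theta_2$ universal and $\tp w_1,\tp w_2$ disjoint. Then $(\theta_1\vee\theta_2,\theta_1)$ presents $\phi$, and $(\theta_1\vee\theta_2,\theta_2)$ presents $\neg\phi$.
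\end{proof}

\begin{lemma}\label{l:pres}
Let $\V;\W\Vdash\phi$ and let $K$ be as in \eqref{e:K}. On $\Cl_K$, the formula $\phi$ has a presentation over $\V$ and $\neg\phi$ has one over $\W$. If the derivation is closed, the same holds on all transitions. The presentations can be computed from the derivation in time $2^{O(K^2|\phi|)}$.
\end{lemma}
\begin{proof}
We use induction on the derivation. Once one presentation is built, Lemma~\ref{l:switch} supplies any presentation required over $\bullet$.

\textsc{Static}, \textsc{Dynamic}, \textsc{Stable}: A universal formula $\theta$ is presented by $(\top,\theta)$. This covers stable formulas, literals and negations of literals.

\textsc{Bool}: Make the new variables disjoint and use $(\sigma_1\wedge\sigma_2,\theta_1\circ\theta_2)$. For the negation, use the dual connective and the presentations of the negated premises.

\textsc{Forall}: If $(\sigma,\theta)$ presents the premise over $\V$, then $y$ is not free in $\sigma$. So $(\sigma,\forall y.\,\theta)$ presents the conclusion.

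\textsc{Exists}: Apply the previous case to the presentation of the negated premise over $\W$.

\textsc{Guard}: Let $(\sigma,\theta)$ present the premise. For $1\leq i\leq s$, let $(\sigma_i,\theta_i)$ be a copy with $y,\tp w$ renamed to new variables $y_i,\tp w_i$. Put
\[
\sigma':=\Big(\forall y.\ \alpha(x,y)\rightarrow\bigvee_i y=y_i\Big)\wedge\bigwedge_i\sigma_i.
\]
This formula can always be satisfied: first choose the $y_i$ to include all solutions of the guard, then choose each $\tp w_i$. Its other free variables lie in $(\V\cup\{x\})\setminus\{y\}$. Under $\sigma'$, the conclusion is equivalent to the universal formula
\[
\bigvee_i\big(\alpha(x,y_i)\wedge\theta_i\big)\ \text{ if }Q=\exists,
\qquad
\bigwedge_i\big(\alpha(x,y_i)\rightarrow\theta_i\big)\ \text{ if }Q=\forall.
\]
The negated conclusion is the dual guarded quantifier applied to the negated premise. It is treated in the same way, with $\W$ in place of $\V$.

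\textsc{Change}: The derivation is not closed, so only $\Cl_K$ matters. There $\Delta\sy A(\tp y)$ has at most $K$ solutions. Use the construction for \textsc{Guard} with $K$ tuples $\tp y_i$.

\textsc{Circumscribe}: By Lemma~\ref{l:switch}, the premise and its negation have EA equivalents on $\Cl_K$. Lemma~\ref{l:elim} gives EA equivalents of the conclusion and its negation on all transitions.

\textsc{Bounded}: The formulas $\beta$ and $\neg\beta$ have EA equivalents $\beta^+$ and $\beta^-$ on all transitions, directly or by the previous case. The formulas $\psi$ and $\neg\psi$ have EA equivalents $\psi^+$ and $\psi^-$ on $\Cl_K$. As $\beta$ implies $\Few_K$, on all transitions we have
\begin{align*}
\beta\wedge\psi&\equiv\beta^+\wedge\psi^+,&\neg(\beta\wedge\psi)&\equiv\beta^-\vee\psi^-,\\
\beta\rightarrow\psi&\equiv\beta^-\vee\psi^+,&\neg(\beta\rightarrow\psi)&\equiv\beta^+\wedge\psi^-.
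\end{align*}

If the presentations of the premises have total size $Z$, then each step produces presentations of size at most $2^{O(K^2)}(Z+|\phi|)$, in time polynomial in that bound. The derivation has depth at most $|\phi|$, which gives the claimed time.
\end{proof}

\subsection{Lower bounds}\label{s:lower}

A \emph{domino system} is a finite set $D$ of tiles with horizontal and vertical compatibility relations $H,V\subseteq D^2$. Put $M:=2^{2^m}$, for $m\geq1$. There is a fixed domino system for which the following problem is \textsc{2NExpTime}-hard: given tiles $t_0,\dots,t_{m-1}$, does the torus $(\mathbb Z/M\mathbb Z)^2$ have a tiling with $t_j$ at position $(j,0)$ for each $j<m$? This is \cite[Theorem 6.1.2]{BGG}, applied to a machine for a padded \textsc{2NExpTime}-complete language.

Take $n=1$, two child functions $f_0,f_1$, labels $\sy A_1,\dots,\sy A_4$, and names $\sy N_1,\dots,\sy N_4$ and $\sy T_t$ for $t\in D$.

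\paragraph{Addresses}
For a node $a$ and a bit $b$, let $a\cdot b$ be the $\Link$-partner of $f_b(a)$. It is defined when $f_b(a)\neq a$ and the partner exists. Extend this notation to words, and identify $\{0,1\}^m$ with $\{0,\dots,2^m-1\}$. A node $a$ is \emph{complete} if $a\cdot w$ is defined for all $w\in\{0,1\}^m$. Its \emph{address} is then the quadruple of numbers below $M$ in which bit $w$ of the $i$th number is the truth value of $\sy N_i(a\cdot w)$. Its \emph{register} is defined in the same way from the $\sy A_i^\star$. A quadruple is \emph{legal} if it has the form $(p,q,p+1,q+1)$ modulo $M$.

Let $\fm{Tree}_0(z):=\bigwedge_i\neg\sy A_i(z)$. Let $\fm{Tree}_{j+1}(z)$ say that $z,f_0(z),f_1(z)$ are distinct and that
\[
\forall u{:}(\parent(u)=z).\ \big(u=z\vee\exists z'{:}\Link(z',u).\,\fm{Tree}_j(z')\big).
\]
If $\fm{Tree}_m(z)$ holds, then $z$ is complete, and the nodes $z\cdot w$ with $w\in\{0,1\}^m$ have no label in the precondition. These nodes are distinct. Indeed, if $z\cdot vb=z\cdot v'b'$ with $|v|=|v'|<m$, then $f_b(z\cdot v)=f_{b'}(z\cdot v')$ by symmetry and functionality. Taking parents gives $z\cdot v=z\cdot v'$, hence $b=b'$, and induction applies.

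\paragraph{Quantifying over words}
Assume $\fm{Tree}_m(z)$ and put $z_0:=z$. We write $Qw$ for a block of $2m$ guarded quantifiers $Q$ on variables $u_1,z_1,\dots,u_m,z_m$. The guards are $\parent(u_j)=z_{j-1}$ and $\Link(z_j,u_j)$, and the body is relativised to $\bigwedge_j u_j\neq z_{j-1}$. The tuples so quantified correspond bijectively to the words $w\in\{0,1\}^m$. The variable $z_m$ denotes $z\cdot w$, and the atom $u_j=f_b(z_{j-1})$ expresses $w_j=b$. For two blocks, the comparison $v<w$ is a quantifier-free formula of size $O(m)$.

For another variable $x=x_0$, we write $\forall x'{=}x\cdot w.\ \eta(x')$ for
\[
\forall x_1\dots x_m.\ \Big(\bigwedge_{j=1}^m\bigvee_{b}\big(w_j=b\wedge f_b(x_{j-1})\neq x_{j-1}\wedge\Link(f_b(x_{j-1}),x_j)\big)\Big)\rightarrow\eta(x_m).
\]
For a quantifier-free formula $\eta$, put
\[
\fm{Fail}[\eta]:=\exists w.\ \forall x'{=}x\cdot w.\ \forall y'{=}y\cdot w.\ \neg\eta.
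\]
This formula is false iff $x$ and $y$ are complete and, for every $w$, $\eta$ holds at $x'=x\cdot w$ and $y'=y\cdot w$. The part concerning $y$ is omitted if $y'$ does not occur in $\eta$. Now define
\begin{align*}
\fm{Full}&:=\forall w.\ \textstyle\bigwedge_i\sy A_i^\star(z\cdot w)\\
\fm{Legal}&:=\textstyle\bigwedge_{i=1,2}\forall w.\ \Big(\big(\sy A_i^\star(z\cdot w)\leftrightarrow\sy A_{i+2}^\star(z\cdot w)\big)\leftrightarrow\exists v.\,\big(v<w\wedge\neg\sy A_i^\star(z\cdot v)\big)\Big)\\
\fm{Missing}&:=\forall x.\ \fm{Fail}\big[\textstyle\bigwedge_i(\sy N_i(x')\leftrightarrow\sy A_i^\star(z\cdot w))\big]\\
\Phi_m(z)&:=\fm{Tree}_m(z)\wedge\fm{Full}\wedge\mn\big(\fm{Full}\vee(\fm{Legal}\wedge\fm{Missing})\big).
\end{align*}
Adding $1$ modulo $M$ leaves a bit unchanged iff some lower bit is $0$. So $\fm{Legal}$ says that the register of $z$ is legal. The formula $\fm{Missing}$ says that this register is the address of no complete node.

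With negations pushed to the atoms, $\Phi_m$ has size $O(m)$ and is deducible in \cite{HK}. To see this, derive $\fm{Tree}_m$ and the word blocks with proper guards. The remaining quantifiers are universal, on $x$ and the $x_j$. These variables occur in no starred literal and in no atom used as a proper guard. So they never enter a context, and they can be bound with vacuous guards such as $x=x$.

We also define a transition $\mathfrak M$. For each legal quadruple, it contains a separate complex of three-node proteins, arranged as a full binary tree of depth $m$. Above the bottom level, the two children of each root are linked to two roots of the next level. The names $\sy N_i$ on the bottom roots spell the quadruple. Thus the complete nodes are exactly the $M^2$ top roots. Let $z$ be one of them. All nodes are present, there are no precondition labels, and the only changes add the labels $\sy A_i$ at the nodes $z\cdot w$, for $w\in\{0,1\}^m$.

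\begin{lemma}\label{l:address}
In every model of $\Phi_m$, each legal quadruple is the address of a complete node. Moreover $\mathfrak M\models\Phi_m(z)$, however the names $\sy T_t$ are interpreted.
\end{lemma}
\begin{proof}
In a model of $\Phi_m$, the $4\cdot2^m$ pairs $(\sy A_i,z\cdot w)$ are distinct changes. Suppose that some legal quadruple is not an address, and undo the changes corresponding to its zero bits. There is such a bit, since the all-ones quadruple is not legal. We obtain a strictly smaller transition that satisfies $\fm{Legal}\wedge\fm{Missing}$, which contradicts minimality.

The transition $\mathfrak M$ satisfies $\fm{Tree}_m$ and $\fm{Full}$. A strictly smaller transition has the same domain and the same addresses, and it falsifies $\fm{Full}$. If its register is legal, then it falsifies $\fm{Missing}$. So $\mathfrak M$ is minimal.
\end{proof}

\begin{lemma}\label{l:hard}
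Over this signature, satisfiability is \textsc{2NExpTime}-hard for the formulas deducible in \cite{HK} with one occurrence of $\mn$.
\end{lemma}
\begin{proof}
For $R\subseteq D^2$, put $\sy T_R(x,y):=\bigvee_{(t,t')\in R}(\sy T_t(x)\wedge\sy T_{t'}(y))$. Let $\fm{Bit}_j(w)$ be the disjunction of the tests $w=i$, over the positions $i$ of the ones in the binary expansion of $j$. Conjoin $\Phi_m$ with the statement that every node has exactly one name $\sy T_t$, and with
\begin{align*}
&\forall xy.\ \sy T_H(x,y)\vee\fm{Fail}\big[(\sy N_3(x')\leftrightarrow\sy N_1(y'))\wedge(\sy N_2(x')\leftrightarrow\sy N_2(y'))\big],\\
&\forall xy.\ \sy T_V(x,y)\vee\fm{Fail}\big[(\sy N_1(x')\leftrightarrow\sy N_1(y'))\wedge(\sy N_4(x')\leftrightarrow\sy N_2(y'))\big],\\
&\forall x.\ \sy T_{t_j}(x)\vee\fm{Fail}\big[(\sy N_1(x')\leftrightarrow\fm{Bit}_j(w))\wedge\neg\sy N_2(x')\big]\qquad(j<m).
\end{align*}
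The result is computable in polynomial time, and it is deducible for the same reason as $\Phi_m$.

Given a model, use Lemma~\ref{l:address} to choose a complete node with address $(p,q,p+1,q+1)$ for each $(p,q)$, and place its tile at $(p,q)$. The three displayed lines give the horizontal, vertical and initial constraints. Conversely, given a tiling, name each top root of $\mathfrak M$ by the tile at its position, and give every other node an arbitrary tile. The displayed lines constrain only complete nodes, so they hold.
\end{proof}

\subsection{Main theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Item 1 is Lemma~\ref{l:embed}.

For item 2, there are exponentially many judgements about subformulas of $\phi$, and stability is decidable in exponential time. So closed derivations for the components of $\phi$ can be found within the allowed time. Lemmas~\ref{l:pres} and~\ref{l:switch} give EA equivalents of these components and of their negations, hence of $\phi$ and $\neg\phi$. By \eqref{e:K}, the time $2^{O(K^2|\phi|)}$ is $2^{2^{O(|\phi|)}}$.

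For item 3, we recall a classical argument (see \cite{CK}). Let $\phi$ have both forms, and treat its free variables as constants. Suppose that two transitions $\A\models\phi$ and $\B\models\neg\phi$ satisfy the same existential sentences. By compactness and the method of diagrams, there is a chain $\A\subseteq\B_1\subseteq\A_1\subseteq\B_2\subseteq\cdots$ in which each $\A_i$ is elementarily equivalent to $\A$ and each $\B_i$ to $\B$. Unions of chains preserve $\forall^*\exists^*$ sentences. So the union is a transition satisfying both $\phi$ and $\neg\phi$, which is impossible. Hence the truth of $\phi$ depends only on which existential sentences hold. By compactness, $\phi$ is equivalent to a Boolean combination of existential formulas, and this is a query.

For item 4, item 2 and Lemma~\ref{l:small} show that a satisfiable query has a model with $N\leq2^{2^{O(|\phi|)}}$ nodes. Guess it, and evaluate the original formula $\phi$ on it. If it has more than $K$ changes, the outermost minimised subformulas are false. Otherwise at most $2^K$ transitions lie below it. We then tabulate the truth value of every subformula, on each of these transitions and under each assignment. This takes time polynomial in $2^KN^{|\phi|}$ and $|\phi|$, which is doubly exponential. The bound for validity follows by negation.

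For item 5, completeness follows from item 4, Lemma~\ref{l:hard} and closure under negation. By Lemma~\ref{l:address}, $\Phi_m$ is satisfiable and each of its models has at least $M^2$ nodes. By Lemma~\ref{l:small}, an $\exists^p\forall^*$ equivalent has a model with at most $3(p+1)$ nodes. So $p\geq M^2/3-1\geq M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:finite}]
We first show that $\mn\phi$ implies some $\Few_k$. In case (b), this is compactness applied to $\mn\phi$ and the sentences $\neg\Few_k$. In case (a), for $\tp c$ of length $2K$, let
\[
\lambda_K:=\exists\tp c.\,\bigvee_I(\fm{Below}_I\wedge\phi^I).
\]
It says that some model of $\phi$ below the current transition has changes involving at most $2K$ nodes. Every model of $\phi$ satisfies some $\lambda_K$, and $\lambda_K$ implies $\lambda_{K+1}$. By compactness, a single $K$ suffices. The changes of a minimal model then involve at most $2K$ nodes, so their number is bounded.

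Let $\psi$ be a query equivalent to $\phi$, padded with atoms $z=z$ to have the same free variables. As $\Few_k$ is inherited downwards, $\mn\phi\equiv\Few_k\wedge\mn\phi\equiv\mn(\Few_k\wedge\psi)$. The last formula is derived by \textsc{Bounded} and \textsc{Circumscribe}.
\end{proof}

\subsection{Unrestricted quantifiers}

\begin{proof}[Proof of Theorem~\ref{t:limits}]
Lemma~\ref{l:cores} does not need the proviso of \textsc{Exists}. So each minimised subformula still implies some $\Few_K$. Lemma~\ref{l:elim}, with $\phi^-:=\neg\phi^+$, then removes the occurrences of $\mn$ from the inside out.

For the second claim, we use the undecidability of whether a domino system tiles the plane \cite{Berger}. Take a label $\sy A$, a name for each tile, and four child functions called east, west, north and south. Let $\fm{Grid}$ be the universal pre sentence saying that:\\
-- every root has four distinct children and exactly one tile;\\
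-- every link joins an east child to a west child, or a north child to a south child, and the tiles of the two roots are compatible in that direction;\\
-- moving east then north, and moving north then east, lead to the same root whenever both are defined.

Put $\fm{Free}(x):=\parent(x)\neq x\wedge\forall y.\,\neg\Link(x,y)$. In a model of $\fm{Grid}$ where no node satisfies $\fm{Free}$, the two moves are total and commute. This gives a tiling of the quadrant, and hence of the plane. Conversely, a tiling of the plane gives such a model, with all nodes present.

Let $\fm{Mark}$ say that $\sy A$ is empty and that $\sy A^\star$ is the set of non-roots. It can be written as the negation of an existential sentence. Consider
\begin{gather*}
\fm{Grid}\wedge\neg\sy A(z)\wedge\sy A^\star(z)\wedge\mn\big(\sy A^\star(z)\vee\exists x.\,\fm{Free}(x)\big),\\
\fm{Grid}\wedge\fm{Mark}\wedge\mn\,\forall xy.\,\big(\Link(x,y)\rightarrow\sy A^\star(x)\big),\\
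\fm{Grid}\wedge\fm{Mark}\wedge\neg\exists x.\,\big(\Delta\sy A(x)\wedge\fm{Free}(x)\big).
\end{gather*}
These become queries under the three respective relaxations. Each of them excludes nodes $x$ satisfying $\fm{Free}$. In the first, such a node would allow the change $(\sy A,z)$ to be undone. In the second, it would allow $(\sy A,x)$ to be undone. The third excludes it directly. Conversely, the model obtained from a tiling satisfies the first formula if its only change is the addition of $\sy A$ at $z$. It satisfies the other two if its only changes are those prescribed by $\fm{Mark}$. So each formula is satisfiable iff the domino system tiles the plane.
\end{proof}

\section{Related work}\label{s:related}

The structures, the change order, the guarded rules and the strategy of bounding changes in order to eliminate $\mn$ are due to Husson and Krivine \cite{HK}, as is the use of functionality to exchange guarded quantifiers. Husson's thesis \cite{Husson} develops the framework towards compilation into rewriting rules, and also eliminates $\mn$ from a typed fragment. We did not have access to its text, and our formal comparison is with the system of \cite{HK}.

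The operator $\mn$ is a form of circumscription \cite{McCarthy}. Nested propositional circumscription is \textsc{PSpace}-complete \cite{CEG}. Lutz and Mani\`ere \cite{LM} prove decidability results for circumscription in two-variable and guarded logics, where only unary predicates are minimised or fixed. Here a binary relation is fixed, its changes are minimised, and minimisation can be nested.

Several of our tools are adapted from elsewhere. Cores follow the idea of preservation under substructures modulo bounded cores \cite{SAMKC}, with $\A[S]$ in place of a substructure. The enumeration in Lemma~\ref{l:elim} resembles the forgetting of finitely many atoms for local-effect actions \cite{LL}. Keeping existential witnesses independent of universal variables also underlies the separated fragment \cite{SVW}. The formula $\Phi_m$ combines the saturation technique of Eiter and Gottlob \cite{EG} with the standard encoding of long counters on the leaves of binary trees.

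\section{Conclusion and future work}

For bounded proteins that are created whole, the theorem of Husson and Krivine extends to a language that is closed under negation and in which a formula can choose its reactants. No more expressive language satisfies the conclusion of that theorem. The extension does not raise the worst-case complexity of satisfiability, which is already \textsc{2NExpTime}-complete for the original rules over a suitable signature.

The lower bound relies on transitions with exponentially many changes, which are far from ordinary reactions. When $K$ is polynomial in $|\phi|$, the same proof places satisfiability in \textsc{NExpTime}. It remains to find natural restrictions with a lower complexity, and to determine which minimised queries can be compiled into finite sets of graph rewriting rules.

\begin{thebibliography}{99}

\bibitem{Berger} R. Berger (1966): \emph{The undecidability of the domino problem}. Memoirs of the American Mathematical Society 66.

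\bibitem{BGG} E. B\"orger, E. Gr\"adel \& Y. Gurevich (1997): \emph{The Classical Decision Problem}. Springer.

\bibitem{CEG} M. Cadoli, T. Eiter \& G. Gottlob (2002): \emph{Complexity of nested circumscription and nested abnormality theories}. arXiv:cs/0207072.

\bibitem{CK} C. C. Chang \& H. J. Keisler (1990): \emph{Model Theory}, third edition. North-Holland.

\bibitem{EG} T. Eiter \& G. Gottlob (1993): \emph{Propositional circumscription and extended closed-world reasoning are $\Pi^P_2$-complete}. Theoretical Computer Science 114(2).

\bibitem{Husson} A. Husson (2019): \emph{Logical foundations of a modelling assistant for molecular biology}. PhD thesis, Universit\'e de Paris.

\bibitem{HK} A. Husson \& J. Krivine (2019): \emph{A tractable logic for molecular biology}. ICLP 2019 Technical Communications, EPTCS. arXiv:1909.08236.

\bibitem{LL} Y. Liu \& G. Lakemeyer (2009): \emph{On first-order definability and computability of progression for local-effect actions and beyond}. IJCAI 2009.

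\bibitem{LM} C. Lutz \& Q. Mani\`ere (2024): \emph{Adding circumscription to decidable fragments of first-order logic: a complexity rollercoaster}. arXiv:2407.20822.

\bibitem{McCarthy} J. McCarthy (1980): \emph{Circumscription: a form of non-monotonic reasoning}. Artificial Intelligence 13.

\bibitem{SAMKC} A. Sankaran, B. Adsul, V. Madan, P. Kamath \& S. Chakraborty (2012): \emph{Preservation under substructures modulo bounded cores}. arXiv:1205.1358.

\bibitem{SVW} T. Sturm, M. Voigt \& C. Weidenbach (2016): \emph{Deciding first-order satisfiability when universal and existential variables are separated}. LICS 2016.

\end{thebibliography}

\end{document}
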